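\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Cliff}{\mathrm{Cliff}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\sket}[1]{|#1\rangle\!\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_{\overline 2}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\eps}{\varepsilon}

\title{Learning Clifford-structured Hamiltonians and unitaries\\ with a single probe qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

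\begin{document}
\maketitle

\begin{abstract}
An $n$-qubit Hamiltonian $H=\sum_i\alpha_iC_i$ over Clifford unitaries $C_i$ can have exponentially many Pauli terms even when $\xi=\sum_i|\alpha_i|$ is small. Known algorithms for learning such Hamiltonians make Bell measurements on pairs of Choi states, which occupy $4n$ qubits. We show that no quantum memory is needed. We learn $H$ to normalized Frobenius error $\eps$ in time $\poly(n,\xi,1/\eps)$, with no ancilla and no time reversal. Only one qubit is ever initialized or measured, and the others start maximally mixed. The algorithm is agnostic, and its shortest evolution time does not depend on $\eps$. For a unitary that can be queried together with its inverse, one ancilla suffices both for bounded-extent tomography and for proper agnostic tomography of Cliffords. These results follow from a Goldreich--Levin theorem for the Clifford group that uses only four-point correlators at infinite temperature. The order four is optimal: with correlators of order three, exponentially many queries are necessary.
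\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

\section{Introduction}

Hamiltonians that are sparse in the Pauli basis can be learned efficiently from their dynamics, even when their terms are unknown. Much recent work has reduced the hardware this requires. In particular, the system need not be entangled with a reference system \cite{ADE25,HMG+25,ZG26}. This matters in practice, since the device under study may be the largest coherent system available.

Dutt, Jacobs, Jeang, Mehraban and Podolskii \cite{DJJ+26} found a much larger learnable class: unitaries and Hamiltonians that are combinations of Cliffords with small total coefficient weight, or \emph{Clifford extent}. This class contains Pauli-dense operators such as exchange interactions between large sets of qubits. They gave a proper agnostic learner for Cliffords, and used it to learn the class in quasipolynomial time. Arunachalam, Dutt, Grewal and Gupte \cite{ADGG26} then made bounded-extent tomography polynomial-time through an algorithmic polynomial Freiman--Ruzsa theorem.

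Both works reduce the problem to stabilizer learning on the Choi state. This takes $n$ ancillas per copy and Bell measurements across two copies. The ancilla-free methods for Pauli-sparse Hamiltonians are no substitute, because a single Clifford can have all its Pauli coefficients exponentially small. Cliffords can be \emph{tested} without ancillas \cite{HBvD+26}, and \cite[Section 1.3]{DJJ+26} asks what can be \emph{learned} with limited memory.
\begin{quote}
\centering\emph{Can Clifford-structured dynamics be learned in polynomial time\\ without quantum memory?}
\end{quote}
There is a reason to doubt it. Stabilizer learning resembles parity learning. It relies on individual samples, and it is exponentially hard from expectation values of the state alone \cite{GL22}. This suggests a second question.
\begin{quote}
\centering\emph{Which correlation functions, if any, efficiently reveal Clifford structure?}
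\end{quote}
We answer the first question affirmatively for Hamiltonians. For the second, we show that four-point functions suffice and that three-point functions do not.

\subsection{Main results}

Write $\tr=2^{-n}\Tr$ for the normalized trace, $\ip AB=\tr(A^\dagger B)$, and $\nF A=\ip AA^{1/2}$. The Clifford extent $\xi_{\Cliff}(A)$ is the least value of $\sum_i|\alpha_i|$ over decompositions $A=\sum_i\alpha_iC_i$ into Cliffords. Let
\[
\dist_\xi(A)=\min\{\nF{A-A^\star}:\xi_{\Cliff}(A^\star)\le\xi\},
\qquad
\mathcal F_{\Cliff}(U)=\max_{C\in\Cliff(n)}|\ip CU|^2 .
\]
Our experiments are those of the one-clean-qubit model \cite{KL98}.

\begin{definition}[Probe experiment]
One qubit, the \emph{probe}, starts in $\ket+$, and all other qubits start maximally mixed. Known polynomial-size circuits are interleaved with at most four uncontrolled calls to the unknown dynamics. The probe is then measured, and everything else is discarded.
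\end{definition}

The known circuits we use are single-qubit gates on the probe and Clifford circuits controlled by the probe. Only classical data passes from one experiment to the next.

\paragraph{Hamiltonian tomography without ancillas.}
In our main result the probe is one of the $n$ system qubits.

\begin{theorem}\label{thm:ham}
Let $n\ge2$, $\eps,\delta\in(0,1)$, $\xi,\Lambda\ge1$ and $T>0$. Suppose $H$ is an unknown traceless $n$-qubit Hamiltonian with $\nop H\le\Lambda$. There is an algorithm that performs only probe experiments on these $n$ qubits and calls $e^{-iHt}$ only for $t\ge T$. With probability $\ge1-\delta$ it outputs a Hermitian combination $\widehat H$ of $\poly(\Lambda\xi/\eps)$ Cliffords such that
\[
\nF{H-\widehat H}\le\dist_\xi(H)+\eps
\qquad\text{and}\qquad
\max_{C\in\Cliff(n)}|\ip C{H-\widehat H}|\le\eps .
\]
The number of experiments, the total evolution time and the running time are
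\[
2^{O(\Lambda T)}\poly(n,\Lambda,\xi,1/\eps,\log(1/\delta)).
\]
\end{theorem}

If $\xi_{\Cliff}(H)\le\xi$, take $\Lambda=\xi$ and $T=1/\xi$. This gives error $\eps$ in time $\poly(n,\xi,1/\eps,\log(1/\delta))$. We know of no earlier polynomial-time algorithm for this class with $o(n)$ ancillas. The theorem also removes the accuracy-dependent evolution time $O(\eps/\xi^2)$ of \cite{DJJ+26}.

If instead $H$ is a combination of $k$ Cliffords with arbitrary coefficients, then Sinha and Lovitz \cite[Theorem 1.2]{SL26} show that $\xi_{\Cliff}(H)\le2^{O(\sqrt{k\log(k+1)})}\nF H$. Their dependence on Clifford rank is therefore also achievable with one probe qubit.

\paragraph{Tomography of unitaries.}
For unitaries we assume access to the inverse, which the Choi-state algorithms do not need.

\begin{theorem}\label{thm:uni}
Let $\eps,\delta\in(0,1)$, $\tau\in(0,1/2]$ and $\xi\ge1$. Given uncontrolled queries to an $n$-qubit unitary $U$ and to $U^\dagger$, each of the following can be done with probability $\ge1-\delta$.
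\begin{enumerate}
\item[(i)] If $\mathcal F_{\Cliff}(U)\ge\tau$, find a Clifford $V$ with $|\ip VU|^2\ge\tau^{O(1)}$ in time $\poly(n,1/\tau,\log(1/\delta))$. This uses no ancilla, and only single-qubit preparations, gates and measurements.
\item[(ii)] Find a combination $\widehat U$ of $\poly(\xi/\eps)$ Cliffords with
$\min_\varphi\nF{e^{-i\varphi}U-\widehat U}\le\dist_\xi(U)+\eps$,
in time $\poly(n,\xi,1/\eps,\log(1/\delta))$.
\item[(iii)] Find a Clifford $V$ with $|\ip VU|^2\ge\mathcal F_{\Cliff}(U)-\eps$, using $\poly(n,1/\eps,\log(1/\delta))$ experiments and classical time $\poly(n,(1/\eps)^{\log(1/\eps)},\log(1/\delta))$.
\end{enumerate}
Parts (ii) and (iii) use probe experiments in which the probe is the only ancilla.
\end{theorem}

\paragraph{Four-point correlators are necessary and sufficient.}
An \emph{order-$m$ correlator} of an operator $A$ is a number
\begin{equation}\label{eq:corr}
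\tr(A_1D_1A_2D_2\cdots A_mD_m),\qquad A_j\in\{A,A^\dagger\},
\end{equation}
where the \emph{insertions} $D_j$ are known unitaries. Both theorems come from one classical algorithm, which decomposes $A$ over Cliffords given estimates of its correlators of order at most four (Theorem~\ref{thm:core}). Order two already finds large Pauli coefficients, by Eq.~\eqref{eq:two} below. For Cliffords, even order three fails.

\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1]$. Suppose an algorithm makes $Q$ adaptive queries for correlators of order at most three, with arbitrary unitary insertions, and receives each to within $\eta$. Suppose that, for all valid answers, it learns every $n$-qubit Hamiltonian of Clifford extent at most $1$ to normalized Frobenius error $1/2$ with probability $\ge2/3$. Then $Q+1=\Omega(\eta^24^n)$.
\end{theorem}

\subsection{Technical overview}

\paragraph{Cliffords as quadratic phases of a correlator.}
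Label Paulis by $x,y\in\F_2^{2n}$, and consider the out-of-time-order correlator
\[
G(x,y)=\tr(AP_xA^\dagger P_y\,AP_xA^\dagger P_y).
\]
If $A$ is a Clifford with symplectic matrix $M$, then $G(x,y)=(-1)^{[y,Mx]}$, a quadratic phase on $4n$ bits. This connection is robust in both directions. If $A$ correlates with a Clifford, then $G$ correlates with a quadratic phase. Conversely, the cross term of \emph{any} quadratic phase that correlates with $G$ can be rounded to the symplectic matrix of a Clifford that correlates with $A$. Since we can estimate $G$ at points of our choice, the classical quadratic Goldreich--Levin algorithm of \cite{ADGG26} replaces Bell sampling.

\paragraph{From one Clifford to a decomposition.}
We subtract the Clifford we found and repeat. The subtraction is classical, because correlators are multilinear. One difficulty is that the operator norm of the residual can grow, and $G$ grows with it. Rescaling by this norm would weaken each step, which would lengthen the process and enlarge the norm again. We avoid this by working with $G(x,y)/(1+G(x,0))$. The guarantee then depends only on the Frobenius norm, which decreases.

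\paragraph{Measuring the correlators.}
Although $G$ involves $A^\dagger$, a Hamiltonian is its own adjoint. Each of the four factors is therefore a derivative of \emph{forward} evolution. We store the correlator in the coherence of one system qubit. The Hamiltonian also acts on this qubit, but a random twirl removes the unwanted terms exactly.

\paragraph{Related techniques.}
Low \cite{Low09} learns an exact Clifford by conjugating Paulis with it. Out-of-time-order correlators have been used to learn local dynamics \cite{SNC+23}, and related quantities define the quantum uniformity norms of \cite{BGJ25}. Our rounding step adapts arguments from tolerant stabilizer and Clifford testing \cite{GNW21,AD25,HBvD+26}. Passing from weak learning to bounded-extent tomography follows \cite{AD26,DJJ+26}, and our update is a form of the relaxed greedy algorithm \cite{BCDD08}. Simulating control by a Pauli twirl is from \cite{DNSM19}, and extrapolating time derivatives is standard in Hamiltonian learning \cite{SMD+24}. Our polynomial running time rests on the theorem of \cite{ADGG26}, which we use as a black box.

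\subsection{Open questions}
\begin{enumerate}
\item \emph{Unitaries without the inverse.} Does Theorem~\ref{thm:uni} hold with forward queries only and $o(n)$ ancillas? We do not settle this case of the memory question of \cite{DJJ+26}.
\item \emph{Long times.} Theorem~\ref{thm:ham} is polynomial only while $\Lambda T$ is logarithmic. Is the factor $2^{O(\Lambda T)}$ necessary?
\item \emph{Shallow control.} Our later rounds use controlled Clifford circuits of size $O(n^2)$. How much of $H$ can be learned with constant-depth control?
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and states the results we use. Section~\ref{sec:core} gives the correlator algorithm. Section~\ref{sec:apps} implements it for Hamiltonians and unitaries. Appendix~\ref{app:search} contains the classical search for Theorem~\ref{thm:uni}(iii), and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

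\section{Preliminaries}\label{sec:prelim}

\subsection{Basic definitions and notation}

\paragraph{Paulis and Cliffords.}
The Hermitian Paulis $P_x$, $x\in\F_2^{2n}$, are orthonormal. They satisfy $P_xP_y=(-1)^{[x,y]}P_yP_x$, where $[\cdot,\cdot]$ is the symplectic form, and $\E_xP_xAP_x=\tr(A)I$. For $A=\sum_pa_pP_p$ we have
\begin{equation}\label{eq:two}
\tr(P_xAP_xA^\dagger)=\sum_p|a_p|^2(-1)^{[x,p]} .
\end{equation}
A Clifford $C$ satisfies $CP_xC^\dagger=\pm P_{Mx}$ for a symplectic matrix $M$. Given $M$, a circuit for such a $C$ can be found in polynomial time. We specify Cliffords by circuits, so their phases are fixed, and their traces are computable in polynomial time \cite{BBC+19}. We use two standard facts of symplectic linear algebra, both constructive by Gaussian elimination.
\begin{itemize}
\item An injective linear map from a subspace of $\F_2^{2n}$ into $\F_2^{2n}$ that preserves $[\cdot,\cdot]$ extends to a symplectic map (Witt's theorem).
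\item For $r\le n$, the Paulis labeled by a subspace of dimension at most $r$ can be moved onto the first $r$ qubits by a Clifford.
\end{itemize}

\begin{fact}\label{fact:flat}
The Pauli coefficients of a Clifford $E$ are supported on an affine subspace and have constant modulus there. This subspace is computable in polynomial time.
\end{fact}
\begin{proof}
The function $x\mapsto\tr(P_xEP_xE^\dagger)$ is a character on the fixed space of the symplectic matrix of $E$, and is zero elsewhere. Invert the Fourier transform in Eq.~\eqref{eq:two}.
\end{proof}

\paragraph{Choi vectors and blocks.}
The Choi vector $\sket A=(A\otimes I)\ket{\mathsf{EPR}_n}$ has norm $\nF A$. It appears only in our analysis. For a one-qubit state $\ket b$, let $A_b=(\bra b\otimes I)A(\ket b\otimes I)$, an operator on $n-1$ qubits. We also write
\[
A=\sum_{\sigma\in\{I,X,Y,Z\}}\sigma\otimes A^\sigma,
\qquad\text{so that}\qquad
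\ip AB=\sum_\sigma\ip{A^\sigma}{B^\sigma}.
\]
Each $A^\sigma$ equals $(A_b\pm A_{b^\perp})/2$ for an orthonormal pair $b,b^\perp$ of stabilizer states.

\begin{fact}\label{fact:block}
For every $A$ and $\sigma$ we have $\xi_{\Cliff}(A^\sigma)\le\xi_{\Cliff}(A)$.
\end{fact}
\begin{proof}
It suffices to show $\xi_{\Cliff}(C_b)\le1$ for a Clifford $C$ and a stabilizer state $b$. The vector $\sket{C_b}$ arises from $\sket C$ by stabilizer postselection, so it is a multiple of a stabilizer state. By the bipartite normal form \cite{FCY+04},
\[
C_b=\lambda\,C_1\big(I\otimes\ket0\bra0^{\otimes s}\big)C_2
\]
for some Cliffords $C_1,C_2$ and some $s\ge0$. Here $|\lambda|=\nop{C_b}\le1$, and the projector is an average of Paulis.
\end{proof}

\subsection{Correlator oracles}

A \emph{correlator oracle} for $A$ takes a word \eqref{eq:corr} with $m\le4$ and Clifford insertions, a tolerance $\eta$, and a failure probability $\delta'$. It returns the value to within $\eta$ with probability $\ge1-\delta'$. Different calls are independent. In our algorithms $\log(1/\delta')$ is always polynomially bounded.

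\begin{fact}\label{fact:linear}
Suppose we can estimate the words \eqref{eq:corr} of order at most four in which each $A_j$ ranges over a family $\mathcal A$. Then we can estimate those in which each $A_j$ is a known combination of at most $s$ Cliffords and members of $\mathcal A$, with coefficient $\ell_1$-norm at most $B\ge1$. Tolerance $\eta$ takes at most $s^4$ estimates of tolerance $\eta/B^4$.
\end{fact}
\begin{proof}
Expand the product and absorb the Clifford factors into the insertions. Terms containing only Cliffords are computed classically.
\end{proof}

\subsection{Useful learning results}

\begin{theorem}[Goldreich--Levin \cite{GL89,KM93}]\label{thm:gl}
Given query access to $g:\F_2^m\to[-1,1]$, one can find $p$ with $|\widehat g(p)|\ge\max_{p'}|\widehat g(p')|-\kappa$, with probability $\ge1-\delta$, in time $\poly(m,1/\kappa,\log(1/\delta))$.
\end{theorem}

\begin{theorem}[Quadratic Goldreich--Levin {\cite[Theorem 1.3]{ADGG26}}]\label{thm:qgl}
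There are a constant $c>1$ and a classical algorithm with the following guarantee. Let $\kappa\in(0,1/2]$, and suppose $f:\F_2^m\to[-1,1]$ satisfies $|\E f(-1)^{q}|\ge\kappa$ for some quadratic polynomial $q$. Given query access to $f$, with probability $\ge1-\delta$ the algorithm outputs a quadratic $q'$ with $|\E f(-1)^{q'}|\ge\kappa^c$. It runs in time $\poly(m,1/\kappa,\log(1/\delta))$.
\end{theorem}

We always stop this algorithm at its time bound, and take $q'=0$ if it has not finished.

\section{Learning Clifford structure from four-point correlators}\label{sec:core}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:core}
Let $\eps,\delta\in(0,1)$ and $\nF A\le1$. Given a correlator oracle for $A$, a classical algorithm outputs $\widehat A=\sum_{j=1}^k\beta_jC_j$, with $k$ and $\sum_j|\beta_j|$ at most $\poly(1/\eps)$, such that with probability $\ge1-\delta$:
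\begin{enumerate}
\item[(a)] $|\ip C{A-\widehat A}|\le\eps$ for every Clifford $C$, and $\nF{\widehat A}\le2$;
\item[(b)] $\nF{A-\widehat A}\le\nF{A-A^\star}+\sqrt{\eps(1+\xi_{\Cliff}(A^\star))}$ for every operator $A^\star$.
\end{enumerate}
It runs in time $\poly(n,1/\eps,\log(1/\delta))$, and its queries have tolerance $1/\poly(1/\eps)$.
\end{theorem}

Throughout the section $\nF A\le1$. We assume no bound on $\nop A$.

\subsection{The weight of a linear map}

Define the real numbers $\Gamma(x,z)=\tr(AP_xA^\dagger P_z)$. Then $AP_xA^\dagger=\sum_z\Gamma(x,z)P_z$, and Eq.~\eqref{eq:two} gives
\begin{equation}\label{eq:G}
G(x,y):=\tr(AP_xA^\dagger P_yAP_xA^\dagger P_y)=\sum_z\Gamma(x,z)^2(-1)^{[y,z]} .
\end{equation}
In particular,
\begin{equation}\label{eq:Gbound}
|G(x,y)|\le G(x,0),\qquad
\E_xG(x,0)=\E_x\tr(A^\dagger A\,P_xA^\dagger AP_x)=\nF A^4\le1 .
\end{equation}
The \emph{weight} of a linear map $M:\F_2^{2n}\to\F_2^{2n}$ is
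\[
w(M)=\E_x\Gamma(x,Mx)^2 .
\]
Suppose $M$ is the symplectic matrix of a Clifford $C$. Applying Eq.~\eqref{eq:two} to $C^\dagger A$, and then Parseval's identity, gives
\begin{equation}\label{eq:gC}
g_C(x):=\tr(AP_xA^\dagger\,CP_xC^\dagger)=\sum_p|\ip{CP_p}A|^2(-1)^{[x,p]},
\qquad
w(M)=\sum_p|\ip{CP_p}A|^4 .
\end{equation}
Here $g_C(x)=\pm\Gamma(x,Mx)$, with a sign computable from $C$. So a symplectic map of large weight yields a correlated Clifford. We next show that any linear map of large weight can be made symplectic.

\begin{lemma}\label{lem:coset}
For every vector $\ket\psi$, subspace $S$ of Pauli labels, and label $v$,
\[
\E_{s\in S}\bra\psi P_{s+v}\ket\psi^2\le\E_{s\in S}\bra\psi P_s\ket\psi^2 .
\]
\end{lemma}
\begin{proof}
Let $\rho=\ket\psi\bra\psi$ and $\Phi(X)=\E_{s\in S}P_sXP_s$. The map $\Phi$ is an orthogonal projection for the Hilbert--Schmidt inner product, and it commutes with conjugation by $P_v$. The left side therefore equals
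\[
\Tr\big(P_v\rho P_v\,\Phi(\rho)\big)=\Tr\big(P_v\Phi(\rho)P_v\,\Phi(\rho)\big)\le\Tr\big(\Phi(\rho)^2\big),
\]
by Cauchy--Schwarz. Equality holds for $v=0$.
\end{proof}

We apply this to $\ket\psi=\sket A$, for which $\bra\psi P_z\otimes P_x\ket\psi^2=\Gamma(x,z)^2$.

\begin{lemma}[Symplectic rounding]\label{lem:round}
Given a linear map $M$, one can compute in polynomial time, without access to $A$, a symplectic map $M'$ with $w(M')\ge w(M)^3$.
\end{lemma}
\begin{proof}
The operators $S_x=P_{Mx}\otimes P_x$ commute or anticommute according to the alternating form
\[
\omega(x,x')=[Mx,Mx']+[x,x'] .
\]
Let $\mathcal Z$ be the radical of $\omega$, and let $\mathcal Y$ be a complement of $\mathcal Z$. Then $\omega$ is nondegenerate on $\mathcal Y$, which has even dimension $2r$. Partition $\F_2^{2n}$ into cosets of $\mathcal Y$, or into cosets of $\mathcal Z$. Lemma~\ref{lem:coset} gives
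\begin{equation}\label{eq:YZ}
w(M)\le\E_{x\in\mathcal Y}\Gamma(x,Mx)^2,
\qquad
w(M)\le\E_{x\in\mathcal Z}\Gamma(x,Mx)^2 .
\end{equation}
After a Clifford change of basis, the $S_x$ with $x\in\mathcal Y$ are, up to sign, all the Paulis on $r$ qubits. Let $\varrho$ be the reduced operator of $\sket A$ on those qubits. It is positive and has trace at most one. Hence
\[
\sum_{x\in\mathcal Y}\Gamma(x,Mx)^2=2^r\Tr(\varrho^2)\le2^r,
\]
and the first inequality in \eqref{eq:YZ} gives $w(M)\le2^{-r}$.

The map $M$ preserves the symplectic form on $\mathcal Z$. It is also injective there. Indeed, if $x\in\mathcal Z$ and $Mx=0$, then $[x,x']=[Mx,Mx']=0$ for all $x'$, so $x=0$. By Witt's theorem, $M|_{\mathcal Z}$ extends to a symplectic map $M'$. Since $\mathcal Z$ has density $4^{-r}$,
\[
w(M')\ge4^{-r}\,\E_{x\in\mathcal Z}\Gamma(x,Mx)^2\ge w(M)^2\cdot w(M).\qedhere
\]
\end{proof}

Now consider the normalized correlator
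\[
f(x,y)=\frac{G(x,y)}{1+G(x,0)}\in[-1,1].
\]
Every quadratic polynomial in $(x,y)$ can be written as $q_1(x)+[y,Mx]+q_2(y)$ for a unique linear map $M$. We call $M$ its \emph{cross term}.

\begin{lemma}\label{lem:dict}
\begin{enumerate}
\item[(i)] If a Clifford $C$ has symplectic matrix $M$ and $|\ip CA|\ge\tau$, then $\E_{x,y}f(x,y)(-1)^{[y,Mx]}\ge\tau^4/2$.
\item[(ii)] If a quadratic $q$ has cross term $M$ and $|\E f(-1)^q|\ge\gamma$, then $w(M)\ge\gamma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Eq.~\eqref{eq:gC}, $\E_x|\Gamma(x,Mx)|\ge\E_xg_C(x)=|\ip CA|^2\ge\tau^2$. By Eq.~\eqref{eq:G}, Cauchy--Schwarz and Eq.~\eqref{eq:Gbound},
\[
\E_{x,y}f(x,y)(-1)^{[y,Mx]}
=\E_x\frac{\Gamma(x,Mx)^2}{1+G(x,0)}
\ge\frac{(\E_x|\Gamma(x,Mx)|)^2}{\E_x(1+G(x,0))}\ge\frac{\tau^4}2 .
\]

(ii) Put $h(u)=\E_y(-1)^{q_2(y)+[y,u]}$ and $w_u=\E_x\Gamma(x,Mx+u)^2$. Parseval gives $\sum_uh(u)^2=1$, and Eq.~\eqref{eq:Gbound} gives $\sum_uw_u\le1$. Averaging over $y$ first,
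\[
\gamma\le\Big|\E_x\frac{(-1)^{q_1(x)}}{1+G(x,0)}\sum_u\Gamma(x,Mx+u)^2h(u)\Big|
\le\sum_uw_u|h(u)|
\le\Big(\sum_uw_u^2\Big)^{1/2}
\le\max_u\sqrt{w_u}.
\]
Lemma~\ref{lem:coset}, applied to the graph of $M$, gives $w_u\le w_0=w(M)$.
\end{proof}

\subsection{Algorithm and analysis}

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Finding one correlated Clifford}\\
\textbf{Input:} $\tau\in(0,1)$ and a correlator oracle for $A$. Set $\gamma=\frac12(\tau^4/4)^c$.
\begin{enumerate}
\item Run quadratic Goldreich--Levin with $\kappa=\tau^4/4$, using estimates of $f$ of accuracy $\gamma$. Let $M$ be the cross term of the output.
\item Round $M$ to $M'$ by Lemma~\ref{lem:round}. Construct a Clifford $C'$ with symplectic matrix $M'$.
\item Run Goldreich--Levin with $\kappa=\gamma^6/4$, using estimates of $g_{C'}$ of accuracy $\gamma^6/4$. Let $(-1)^{[x,p]}$ be the character it finds.
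\item Return $C'P_p$.
\end{enumerate}
\end{minipage}}\end{center}

\begin{lemma}\label{lem:weak}
Let $\theta(\tau)=\gamma^3/2$. Algorithm 1 always returns a Clifford $V$ in time $\poly(n,1/\tau,\log(1/\delta))$. It queries only values of $G$ and $\Gamma$, with tolerance $1/\poly(1/\tau)$. If some Clifford $C$ has $|\ip CA|\ge\tau$, then $|\ip VA|\ge\theta(\tau)$ with probability $\ge1-\delta$.
\end{lemma}
\begin{proof}
To estimate $f(x,y)$, query $G(x,y)$ and $G(x,0)$ with tolerance $\gamma/2$. Take real parts, replace the second estimate by zero if it is negative, form the ratio, and clip it to $[-1,1]$. Since $|G(x,y)|\le G(x,0)$, the error is at most $\gamma$.

Use fresh oracle calls for each new pair $(x,y)$, and store the result for repeated queries. The answers then come from a random table $\widetilde f$ that is independent of the coins of the Goldreich--Levin algorithm. Take failure probability $\delta2^{-4n}/8$ per call. Then, with probability $\ge1-\delta/4$, the entire table is within $\gamma$ of $f$. Treat $g_{C'}$, which takes values in $[-1,1]$ by Eq.~\eqref{eq:gC}, in the same way. Run both subroutines with failure probability $\delta/4$, and assume that nothing fails.

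By Lemma~\ref{lem:dict}(i), $\widetilde f$ has quadratic correlation at least $\tau^4/2-\gamma\ge\tau^4/4$. The output of Step 1 therefore has correlation at least $2\gamma$ with $\widetilde f$, and at least $\gamma$ with $f$. Lemmas~\ref{lem:dict}(ii) and~\ref{lem:round} give $w(M')\ge\gamma^6$.

The Fourier coefficients $|\ip{C'P_p}A|^2$ of $g_{C'}$ sum to at most one, and their squares sum to $w(M')$. So one of them is at least $\gamma^6$. Step 3 loses at most $\kappa$ plus twice the estimation error. Thus $|\ip{C'P_p}A|^2\ge\gamma^6/4$.
\end{proof}

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 2: Learning a Clifford decomposition}\\
\textbf{Input:} $\eps\in(0,1)$ and a correlator oracle for $A$. Set $\theta=\theta(\eps)$ and $\widehat A=0$.\\
Repeat the following at most $\lceil16/\theta^2\rceil+1$ times, with $R=A-\widehat A$.
\begin{enumerate}
\item Estimate $\mathrm{Re}\ip R{\widehat A}$ to within $\eps/4$. If the estimate is below $-3\eps/4$, replace $\widehat A$ by $(1-\eps/8)\widehat A$ and start the next round.
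\item Run Algorithm 1 on $R$ with $\tau=\eps$ to get $V$. Let $\beta$ estimate $\ip VR$ to within $\theta/4$.
\item If $|\beta|<3\theta/4$, return $\widehat A$. Otherwise replace $\widehat A$ by $\widehat A+\beta V$.
\end{enumerate}
\end{minipage}}\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By a union bound we may assume that all estimates and subroutines succeed. We first show that every update lowers $\nF R^2$. By induction, $\nF R\le1$ and $\nF{\widehat A}\le2$ throughout, so Lemma~\ref{lem:weak} applies to every residual.

If Step 1 updates, then $\mathrm{Re}\ip R{\widehat A}\le-\eps/2$. The change in $\nF R^2$ is at most
\[
-2\cdot\frac\eps8\cdot\frac\eps2+4\cdot\frac{\eps^2}{64}=-\frac{\eps^2}{16}.
\]
If Step 3 updates, then $v=\ip VR$ has $|v|\ge\theta/2$. The change is $-|v|^2+|v-\beta|^2\le-\theta^2/8$. Since $\theta\le\eps$, there are at most $16/\theta^2$ updates, so the algorithm returns.

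Each new coefficient has modulus at most $2$, and Step 1 only shrinks coefficients. Hence $k\le16/\theta^2$ and $\sum_j|\beta_j|\le32/\theta^2$. Fact~\ref{fact:linear} supplies all the required correlators of $R$ from those of $A$, with tolerance $1/\poly(1/\eps)$.

At termination $|\ip VR|<\theta$. By Lemma~\ref{lem:weak}, $|\ip CR|<\eps$ for every Clifford $C$, which proves (a). Step 1 did not update in the last round, so also $\mathrm{Re}\ip R{\widehat A}\ge-\eps$. For any $A^\star$,
\[
\nF R^2=\mathrm{Re}\ip R{A-A^\star}+\mathrm{Re}\ip R{A^\star}-\mathrm{Re}\ip R{\widehat A}
\le\nF R\nF{A-A^\star}+\eps\,\xi_{\Cliff}(A^\star)+\eps .
\]
For nonnegative numbers, $r^2\le rd+e$ implies $r\le d+\sqrt e$. This gives (b).
\end{proof}

\section{Applications}\label{sec:apps}

It remains to build correlator oracles from probe experiments. Write the state of an experiment in blocks $\rho_{aa'}=(\bra a\otimes I)\rho(\ket{a'}\otimes I)$ with respect to the probe. Define its \emph{coherence} to be $\mathsf X=2d\,\rho_{10}$, where $d$ is the dimension of the remaining qubits. We use three observations.
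\begin{itemize}
\item Initially $\mathsf X=I$.
\item Applying $D$ when the probe is $1$, and $D'$ when it is $0$, sends $\mathsf X$ to $D\mathsf XD'^\dagger$. For Cliffords this needs no ancilla, since we can control the circuit gate by gate.
\item Measuring the probe in the $X$ or $Y$ basis gives a sign with mean $\mathrm{Re}\tr\mathsf X$ or $\mathrm{Im}\tr\mathsf X$.
\end{itemize}
Suppose a randomized circuit implements $\mathsf X\mapsto A_j\mathsf X$ on average, using one call to the dynamics. We concatenate such circuits, with independent randomness, and controlled Cliffords. By Hoeffding's inequality, $O(\eta^{-2}\log(1/\delta'))$ probe experiments then estimate any word \eqref{eq:corr} of order at most four in the $A_j$.

\subsection{Learning Hamiltonians without ancillas}

Let the probe be the first system qubit, and let $U(t)=e^{-iHt}$. For a one-qubit stabilizer state $b$, define
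\[
F_b(t)=\overline{\tr\big(U(t)_{b^\perp}\big)}\;U(t)_b .
\]

\begin{lemma}\label{lem:gadget}
One call to $U(t)$, with no ancilla, implements $\mathsf X\mapsto F_b(t)\mathsf X$ on average, for every input state.
\end{lemma}
\begin{proof}
Choose $j\in\{0,1,2,3\}$ and an $(n-1)$-qubit Pauli $P$ uniformly at random. Let
\[
V=\ket{b^\perp}\bra0\otimes P+i^j\ket b\bra1\otimes I,
\]
and apply $W=V^\dagger U(t)V$. Its diagonal blocks are $W_{11}=U(t)_b$ and $W_{00}=P\,U(t)_{b^\perp}P$. The blocks $W_{10}$ and $W_{01}$ depend on $j$ only through the factors $i^{-j}$ and $i^j$, respectively. The new $(1,0)$ block of the state is
\[
\sum_{a,a'\in\{0,1\}}W_{1a}\,\rho_{aa'}\,(W_{0a'})^\dagger .
\]
The terms $(a,a')=(0,0),(1,1),(0,1)$ carry the phases $i^{-j},i^{-j},i^{-2j}$, so they average to zero. The remaining term is $U(t)_b\,\rho_{10}\,P(U(t)_{b^\perp})^\dagger P$. Its average over $P$ is $F_b(t)\rho_{10}$.
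\end{proof}

Since $H$ is traceless, $\tr H_{b^\perp}=-\tr H_b$. Therefore
\[
iF_b'(0)=H_b+\tr(H_b)I=:K_b .
\]
We recover this derivative without short evolutions.

\begin{lemma}\label{lem:deriv}
Let $\kappa\in(0,1)$, $t_0=1/(4\Lambda)$ and $m=\lceil T/t_0\rceil$. There are $J=O(m+\log(\Lambda/\kappa))$ and efficiently computable numbers $c_0,\dots,c_J$, independent of $H$, such that
\[
\Big\|K_b-\sum_{\ell=0}^Jc_\ell F_b\big((m+\ell)t_0\big)\Big\|_{\mathrm{op}}\le\kappa,
\qquad
\sum_\ell|c_\ell|\le2^{O(\Lambda T)}\poly(\Lambda/\kappa).
\]
\end{lemma}
\begin{proof}
Let $L=H\otimes I-I\otimes H$. Let $\Phi$ be the linear map with $\Phi(X\otimes Y)=\tr(Y_{b^\perp})X_b$. It is a compression followed by a normalized partial trace, so it does not increase the operator norm. Moreover $\Phi(e^{-itL})=F_b(t)$ and $\Phi(L)=K_b$. It thus suffices to approximate $L$ by a combination of the operators $e^{-i(m+\ell)t_0L}$.

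Put $Z=I-e^{-it_0L}$. Then $\nop Z\le t_0\nop L\le1/2$, and
\[
L=\frac i{t_0}(I-Z)^mg(Z),\qquad\text{where}\quad g(z)=\frac{\ln(1-z)}{(1-z)^m}=\sum_jg_jz^j .
\]
On the circle $|z|=3/4$ we have $|g(z)|\le2\cdot4^m$. Cauchy's estimate gives $|g_j|\le2\cdot4^m(4/3)^j$. Since $I-Z$ is unitary, truncating $g$ at degree $J$ incurs error at most $16\Lambda\,4^m(2/3)^J$. Choose $J$ to make this at most $\kappa$.

Finally, expand each $Z^j$ in powers of $e^{-it_0L}$. The coefficients of this expansion have $\ell_1$-norm $2^j$, so $\sum_\ell|c_\ell|\le16\Lambda\,4^m(8/3)^J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ham}]
Fix $\sigma\in\{I,X,Y,Z\}$. We build a correlator oracle for the Hermitian contraction $A=H^\sigma/\Lambda$. Given a tolerance $\eta<1$, let $\kappa=\eta/128$, and let $K_b'$ be the combination in Lemma~\ref{lem:deriv}.

Estimate $\tr K_b'$ to within $\kappa$, using Lemma~\ref{lem:gadget}. Because $\tr K_b=2\tr H_b$, half of this estimate is within $\kappa$ of $\tr H_b$. Subtracting this multiple of $I$ from $K_b'$ gives an operator within $2\kappa$ of $H_b$. Do the same for $b^\perp$. Since $H^\sigma=(H_b\pm H_{b^\perp})/2$, we obtain an operator $A'$ with $\nop{A'-A}\le2\kappa$. It is a known combination of $I$ and of operators $F_b(t)$ and $F_{b^\perp}(t)$ with $t\ge T$.

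As $A=A^\dagger$, we may substitute $A'$ for \emph{every} factor of a correlator, so no adjoint is needed. Both operators have norm at most $2$, so the value changes by at most $4\cdot2^3\cdot2\kappa=\eta/2$. Lemma~\ref{lem:gadget} and Fact~\ref{fact:linear} estimate the new word to within $\eta/2$. This takes $2^{O(\Lambda T)}\poly(\Lambda/\eta,\log(1/\delta'))$ probe experiments.

Apply Theorem~\ref{thm:core} to each $H^\sigma/\Lambda$, with failure probability $\delta/4$ and accuracy
\[
\eps'=\frac{\eps^2}{4\Lambda^2(1+\xi)} .
\]
Multiply the outputs by $\Lambda$ to get $\widetilde H^\sigma$, and set $\widetilde H=\sum_\sigma\sigma\otimes\widetilde H^\sigma$. Let $A^\star$ attain $\dist_\xi(H)$. By Fact~\ref{fact:block} and Theorem~\ref{thm:core}(b),
\[
\nF{H^\sigma-\widetilde H^\sigma}\le\nF{H^\sigma-(A^\star)^\sigma}+\eps/2 .
\]
Taking the Euclidean norm over the four values of $\sigma$ gives $\nF{H-\widetilde H}\le\dist_\xi(H)+\eps$. For every Clifford $C$, Fact~\ref{fact:block} and Theorem~\ref{thm:core}(a) give
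\[
|\ip C{H-\widetilde H}|\le\sum_\sigma|\ip{C^\sigma}{H^\sigma-\widetilde H^\sigma}|\le4\Lambda\eps'\le\eps .
\]
Output $\widehat H=(\widetilde H+\widetilde H^\dagger)/2$. Both bounds persist, because $H$ is Hermitian and the Clifford group is closed under adjoints.
\end{proof}

\subsection{Learning unitaries with one ancilla}

Correlators with unequal numbers of $U$ and $U^\dagger$ depend on the global phase of $U$, which cannot be observed. Algorithm 1 does not use such correlators. We run it first, and use its output as a phase reference.

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
(i) For $A=U$, both $\Gamma$ and $G$ have the form $\tr(WPW^\dagger P')$, where $P,P'$ are Paulis and $W$ is $U$ or $UP_xU^\dagger$. Prepare a uniformly random state from a product eigenbasis of $P$. Apply $W$, and measure $P'$ qubit by qubit. The product of the input eigenvalue and the outcome is an unbiased estimate. Now apply Lemma~\ref{lem:weak} with threshold $\sqrt\tau$.

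(ii) Let the probe be an ancilla. An uncontrolled call to $U$ sends $\mathsf X$ to $U\mathsf XU^\dagger$, and similarly for $U^\dagger$. In $G$ and $\Gamma$ the calls alternate between $U$ and $U^\dagger$, so the factors on the right cancel. Probe experiments therefore estimate $G$ and $\Gamma$.

Let $\eps'=\eps^2/(1+\xi)$ and $\theta=\theta(\eps')$. Run Algorithm 1 with $\tau=\eps'$ to get $C_0$, and put $a=\ip{C_0}U$. By Eq.~\eqref{eq:gC}, $|a|^2=\E_xg_{C_0}(x)$, so we can estimate $|a|^2$ to within $\theta^2/4$.

Suppose the estimate is below $3\theta^2/4$. Then $|a|<\theta$, so $|\ip CU|<\eps'$ for every Clifford $C$. In this case $\widehat A=0$ meets both termination conditions in the proof of Theorem~\ref{thm:core}. It therefore satisfies (a) and (b) for $A=U$.

Otherwise $|a|^2\ge\theta^2/2$. Choose a uniformly random Pauli $P$. Conditioned on the probe being $0$, apply $P$ before a call to $U$, and apply $PC_0^\dagger$ after it. On average this implements
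\[
\mathsf X\mapsto U\mathsf X\,\E_P(PC_0^\dagger UP)^\dagger=\bar a\,U\mathsf X .
\]
Similarly, conditionally applying $C_0P$ before $U^\dagger$ and $P$ after it implements $\mathsf X\mapsto a\,U^\dagger\mathsf X$. We can thus estimate every correlator of $\bar aU$ of order $m\le4$. Dividing by a sufficiently accurate estimate of $|a|^m$ gives a correlator oracle for $A=e^{-i\arg a}U$, with polynomial overhead. Apply Theorem~\ref{thm:core} with accuracy $\eps'$. In both cases, conclusion (b) proves (ii).

(iii) Run the same procedure with $\eps'=\eps/6$. By conclusion (a), $|\ip C{\widehat A}|$ is within $\eps/6$ of $|\ip CU|$ for every Clifford $C$. Lemma~\ref{lem:search} below finds a Clifford $V$ that maximizes $|\ip V{\widehat A}|$ up to $\eps/6$. Hence $|\ip VU|\ge\mathcal F_{\Cliff}(U)^{1/2}-\eps/2$, which implies the claim.
\end{proof}

\appendix

\section{Finding the closest Clifford to an explicit decomposition}\label{app:search}

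A Clifford that correlates with a short decomposition must be close to one of its terms. It differs from that term on logarithmically many logical qubits, and we search over these classically.

\begin{lemma}\label{lem:search}
Let $\eps,\delta\in(0,1)$ and $B\ge4$. Let $\widehat A=\sum_{j=1}^k\beta_jC_j$ satisfy $k\le B$, $\sum_j|\beta_j|\le B$ and $\nF{\widehat A}\le2$. With probability $\ge1-\delta$, a classical algorithm finds a Clifford $V$ with
\[
|\ip V{\widehat A}|\ge\max_C|\ip C{\widehat A}|-\eps
\]
in time $\poly(n,\log(1/\delta))\,(B/\eps)^{O(\log(B/\eps))}$.
\end{lemma}
\begin{proof}
Overlaps with $\widehat A$ are efficiently computable, so it suffices to produce a list containing a good $V$. Let $r=\lceil2\log_2(B/\eps)\rceil$. If $n<3r$, list all $2^{O(r^2)}$ Cliffords up to phase. Assume from now on that $n\ge3r$.

Let $C$ be optimal. We may assume $|\ip C{\widehat A}|>\eps$, since otherwise every Clifford is good. Then $|\ip{C_j}C|\ge\eps/B$ for some $j$, and we try every $j$. Write
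\[
E=C_j^\dagger C=\sum_pe_pP_p,\qquad A'=C_j^\dagger\widehat A=\sum_pa_pP_p .
\]
Since $|e_0|\ge\eps/B$, Fact~\ref{fact:flat} shows that the support of $(e_p)$ is a linear subspace $W$ of dimension at most $r$. Hence
\[
\ip C{\widehat A}=\sum_{p\in W}\bar e_pa_p,\qquad\sum_p|e_p|\le2^{r/2}.
\]

Call $p$ \emph{heavy} if $|a_p|\ge\kappa$, where $\kappa=\eps2^{-r/2}/2$. If $p$ is heavy, then some $C_j^\dagger C_l$ has a coefficient of modulus at least $\kappa/B$ at $p$. That Clifford has at most $(B/\kappa)^2$ nonzero coefficients. By Fact~\ref{fact:flat}, we can therefore list $\poly(B/\eps)$ labels that include all the heavy ones. We try every subspace spanned by at most $r$ of these labels. One of the $(B/\eps)^{O(r)}$ choices is the span $K$ of the heavy elements of $W$.

Conjugate $E$ and $A'$ by a known Clifford that moves $K$ onto the first $r$ qubits. Draw a uniformly random Clifford $R$ on the last $n-r$ qubits. List $R(E_0\otimes I)R^\dagger$ for all $2^{O(r^2)}$ Cliffords $E_0$ on the first $2r$ qubits. Undoing the conjugation and multiplying by $C_j$ turns these into candidates for $V$.

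We show that one candidate is good. The projection of $W$ to the last $n-r$ qubits has dimension at most $r$. So some Clifford $R_0$ on those qubits moves it onto qubits $r+1,\dots,2r$. Then $R_0ER_0^\dagger$ has the form $E_0\otimes I$, and the list contains
\[
E'=(RR_0)E(RR_0)^\dagger,
\]
where $RR_0$ is uniformly random.

Let $W_0\supseteq K$ consist of the labels in $W$ supported on the first $r$ qubits. These labels contribute equally to $\ip E{A'}$ and $\ip{E'}{A'}$. Labels in $W\setminus W_0$ are not heavy, so they contribute at most $2^{r/2}\kappa=\eps/2$ in modulus to $\ip E{A'}$. Each of them is sent by $RR_0$ to a uniformly random element of a set of $4^{n-r}-1$ labels. Since $\sum_p|a_p|^2\le4$, their contribution to $\ip{E'}{A'}$ has expected modulus at most
\[
\frac{2\cdot2^{r/2}}{\sqrt{4^{n-r}-1}}\le4\cdot2^{-3r/2}\le\frac\eps{16}.
\]
By Markov's inequality, $|\ip{E'}{A'}|\ge|\ip E{A'}|-\eps$ with probability at least $7/8$. Repeat with $O(\log(1/\delta))$ independent choices of $R$, and return the best candidate.
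\end{proof}

\section{An exponential lower bound for three-point correlators}\label{app:lower}

We follow the standard argument for statistical queries \cite{Kea98}. Let $N=2^n$. We use two known results.
\begin{itemize}
\item The Clifford group is a unitary $3$-design \cite{Web16,Zhu17}. For $t\le3$, a polynomial homogeneous of degree $t$ in the entries of $V$ and of degree $t$ in their conjugates has the same Clifford and Haar averages.\item A function on $U(N)$ that is $L$-Lipschitz for the unnormalized Frobenius norm has Haar variance $O(L^2/N)$ \cite{MM13}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\phi(V)$ be a correlator of a unitary $V$ of order $m\le3$, and let $\mu$ be its Haar mean. Replacing one factor at a time shows that $\phi$ is $(3/\sqrt N)$-Lipschitz. Its Haar variance is therefore $O(N^{-2})$.

The polynomial $|\phi|^2$ has bidegree $(m,m)$. If the word has unequal numbers of $V$ and $V^\dagger$, then $\mu=0$. Otherwise the design property also applies to $\phi$ itself. In either case, a uniformly random Clifford $C$ satisfies
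\[
\E|\phi(C)-\mu|^2=O(N^{-2}).
\]

Take $H=(C+C^\dagger)/2$, which has Clifford extent at most one. Each correlator of $H$ of order at most three is an average of such functions $\phi(C)$. By Chebyshev's inequality, it lies within $\eta$ of a \emph{default value} that does not depend on $C$, except with probability $O(\eta^{-2}N^{-2})$.

Let the oracle return the default value whenever it is a valid answer, and the true value otherwise. Fix the coins of the algorithm, and consider the run in which every answer is the default. Its queries and its output $\widehat H$ do not depend on $C$. The actual run differs from this run with probability $O(Q\eta^{-2}N^{-2})$.

It remains to bound the probability that a fixed $\widehat H$ is correct. We have $\nF H^2=(1+\mathrm{Re}\tr C^2)/2$. This is at least $3/8$ except with probability $O(N^{-2})$, by the estimate above. If $\nF H^2\ge3/8$ and $\nF{H-\widehat H}\le1/2$, then $\widehat H\ne0$ and
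\[
\mathrm{Re}\ip{\widehat H}H\ge\tfrac12\Big(\nF{\widehat H}^2+\tfrac18\Big)\ge\nF{\widehat H}/\sqrt8 .
\]
On the other hand, $\E|\ip{\widehat H}C|^2=\E|\ip{\widehat H}{C^\dagger}|^2=\nF{\widehat H}^2/N^2$. So this event also has probability $O(N^{-2})$. The total success probability is $O((Q+1)\eta^{-2}N^{-2})$, which proves the theorem.
\end{proof}

\end{document}
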